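# The Duality Gap of Finite-State Controllers in Discounted Zero-Sum POSGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-state controllers are a standard representation of infinite-horizon policies, and it has been claimed that a zero-sum Partially Observable Stochastic Game (POSG) keeps a value when both agents are restricted to them. We show that this fails for discounted games and stochastic controllers of bounded size, and we determine by how much. We first give a nine-state game that has no value under any bound on the size of stationary controllers. We then consider games with discount factor $\gamma$, rewards in $[-1,1]$, and at most $m\ge2$ actions and $n\ge2$ observations per agent. The worst-case gap between minmax and maxmin over $k$-node controllers is $k^{-\alpha+o(1)}$ for an explicit $\alpha$. If $m\le n$ or $\gamma\ge n^{-1/2}$, then $\alpha=\ln(1/\gamma)/\ln(n\min\{m,n\})$. Otherwise a second formula applies. The upper bound is independent of the number of states. For each $\eta>0$, a single finite game has gap at least $k^{-\alpha-\eta}$ for all large $k$, even if the controllers are given a clock.

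## 1 Introduction

An agent in an infinite-horizon *zero-sum Partially Observable Stochastic Game (zs-POSG)* cannot store its whole history. A planner therefore typically fixes a number of memory nodes and searches among the controllers of that size. This raises the question whether the restricted game has a solution.

Wiggers, Oliehoek and Roijers [24] show that the value function of a finite-horizon zs-POSG is concave and convex in suitable marginals of a plan-time statistic, and reduce the game to a *Non-Observable Stochastic Game (NOSG)*. Their Corollary 1 infers from this reduction that an infinite-horizon zs-POSG has a value when the agents use finite-state controllers. The corollary specifies neither a size nor a payoff criterion. Its argument, however, introduces controllers to obtain compact action spaces, and then applies a theorem of Ghosh et al. [8] on discounted games. We therefore study discounted games with a bound on controller size.

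Such controllers have imperfect recall, which is known to endanger the existence of a value [23]. On the other hand, storing the first stages of the history shows that the gap between minmax and maxmin over $k$-node controllers is $O(k^{-\ln(1/\gamma)/\ln(mn)})$. Two questions remain. Does a given game recover its value once $k$ is large enough? If not, what is the strongest approximate version of the corollary? We make three contributions:

1. A nine-state game that has no value for *any* pair of bounds on the sizes of stationary controllers (Theorem 1).
2. For $m,n\ge2$, an upper bound $O(k^{-\alpha})$ on the gap, with an extra logarithm at one critical discount factor (Theorem 2). The exponent beats the one above whenever $m>n$, and stays bounded away from zero as $m\to\infty$.
3. For all $m,n\ge2$, $\gamma\in(0,1)$ and $\eta>0$, a finite game whose gap is at least $k^{-\alpha-\eta}$ for all large $k$ (Theorem 3). Hence $\alpha$ cannot be improved.

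The gap comes from an asymmetry. An agent that replies to a known controller can act deterministically, and needs to remember only its observations. An agent that commits first must randomize, and can be forced to remember its own random choices too. The exponent $\alpha$ measures how much of this randomness an opponent can force it to keep.

## 2 Background

This section fixes the model and the quantities we bound. Earlier work is compared with ours in Section 6.

### 2.1 Discounted Zero-Sum POSGs

**Definition 1.** A **finite discounted zs-POSG** is a tuple $\langle \mathcal S,\mathcal A,\mathcal O,P,R,b^0,\gamma\rangle$:

- $\mathcal S$ is a finite set of states, with initial distribution $b^0$,
- $\mathcal A=\mathcal A_1\times\mathcal A_2$ and $\mathcal O=\mathcal O_1\times\mathcal O_2$ are finite sets of joint actions and observations,
- $P(s',o\mid s,a)$ is the distribution of the next state and joint observation,
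- $R:\mathcal S\times\mathcal A\to[-1,1]$ is the reward that agent 2 pays to agent 1,
- $\gamma\in(0,1)$ is the discount factor.

We call it an **$(m,n,\gamma)$-game** if $|\mathcal A_i|\le m$ and $|\mathcal O_i|\le n$ for both agents.

Storing the last observation in the state splits $P$ into the transition and observation functions of [24].

At each stage $t=0,1,\dots$, each agent acts and then receives its own observation. Rewards are not observed. A *policy* maps the agent's action-observation history (AOH) to a distribution over actions. Agent 1 maximizes, and agent 2 minimizes,
$$J(\pi_1,\pi_2)=\mathbb E\sum_{t\ge0}\gamma^tR(s^t,a^t).$$

Pure policies form compact spaces on which $J$ is continuous, and policies are equivalent to lotteries over pure policies [13]. The unrestricted game therefore has a value $V$ and optimal policies [9], and every policy has a pure best response.

### 2.2 Finite-State Controllers

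**Definition 2.** A **stationary $k$-node controller** is a tuple $\langle Q,\iota,\psi,\chi\rangle$:

- $Q$ is a set of $k$ nodes, with initial distribution $\iota$,
- $\psi(a\mid q)$ is the probability of action $a$ in node $q$,
- $\chi(q'\mid q,a,o)$ is the probability of moving to $q'$ after the agent's own action $a$ and observation $o$.

In a **clocked** controller, $\psi$ and $\chi$ may also depend on the stage.

The current node is private. Unused nodes are allowed, so $k$ is an upper bound on the size. Let $\mathcal C_i^k$ be the set of $k$-node controllers of agent $i$. For either kind of controller this set is compact, and $J$ is continuous on $\mathcal C_1^k\times\mathcal C_2^k$.

**Definition 3.** The **duality gap** at size $k$ is $\mathrm{gap}_k=\overline V_k-\underline V_k\ge0$, where
$$\underline V_k=\max_{\pi_1\in\mathcal C_1^k}\min_{\pi_2\in\mathcal C_2^k}J(\pi_1,\pi_2),\qquad
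\overline V_k=\min_{\pi_2\in\mathcal C_2^k}\max_{\pi_1\in\mathcal C_1^k}J(\pi_1,\pi_2).$$
The **guarantee** at size $k$ is $G_k=\max_{\pi_1\in\mathcal C_1^k}\min_{\pi_2}J(\pi_1,\pi_2)$, where $\pi_2$ ranges over all policies.

The restricted game has a value exactly when $\mathrm{gap}_k=0$.

## 3 A Game With No Value at Any Size

We begin with a small example. Its reward tests infinitely many moments at once, an idea familiar from games on the unit square [10].

**Theorem 1.** *For every $\gamma\in(0,1)$ there is a zs-POSG with nine states, and with two actions and one observation per agent, in which stationary controllers satisfy*
$$\max_{\pi_1\in\mathcal C_1^{k_1}}\min_{\pi_2\in\mathcal C_2^{k_2}}J\;<\;0\;<\;\min_{\pi_2\in\mathcal C_2^{k_2}}\max_{\pi_1\in\mathcal C_1^{k_1}}J\qquad\text{for all }k_1,k_2\ge1.$$

*Proof.* The actions are $0$ and $1$. The state at stage $t$ is $(I_1^t,I_2^t,L^t)$. Here $I_i^t$ is the indicator that agent $i$ played $1$ at all stages before $t$, so $I_i^0=1$. The counter $L^t$ starts at $0$ and increases by one with probability $1/2$ at each stage, independently of everything else. The reward depends only on the state:

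| | $L=0$ | $L=1$ | $L=2$ | $L\ge3$ |
|---|---|---|---|---|
| $I_1=I_2=1$ | $0$ | $1/2$ | $1$ | $0$ |
| $I_1\ne I_2$ | $0$ | $-1/2$ | $0$ | $0$ |
| $I_1=I_2=0$ | $1/2$ | $0$ | $0$ | $0$ |

A nonzero reward can be reached from only $3+4+1$ states. We merge all others into one absorbing state, which leaves nine.

Since $\Pr(L^t=j)=\binom tj2^{-t}$, the expected reward at stage $t$ in the three rows is $2^{-t-1}$ times $t^2$, $-t$ and $1$, respectively. In each row this equals
$$2^{-t-1}\big((t+1)I_1^t-1\big)\big((t+1)I_2^t-1\big).$$
The agents observe nothing, so their action sequences are independent. Writing $e_i^t=(t+1)\Pr(I_i^t=1)-1$, we obtain
$$J=\tfrac12\sum_{t\ge1}(\gamma/2)^t\,e_1^t\,e_2^t. \tag{1}$$

Fix a stationary controller of agent 1, and let $M(q,q')=\psi(1\mid q)\chi(q'\mid q,1)$. Then $\Pr(I_1^t=1)=\iota^\top M^t\mathbf 1$, a sequence with a rational generating function. The generating function of $1/(t+1)$ is $-\ln(1-z)/z$, which is not rational. Hence $e_1^t\neq0$ for some $t\ge1$.

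Let agent 2 use the one-node controller that plays $1$ with probability $z$. By (1), the payoff is
$$f(z)=\tfrac12\sum_{t\ge1}(\gamma/2)^t\,e_1^t\,\big((t+1)z^t-1\big).$$
This is a nonconstant power series with radius of convergence greater than $1$, and $\int_0^1f(z)\,dz=0$. It therefore takes both negative and positive values on $[0,1]$.

So every controller of agent 1 has a one-node reply with negative payoff. As (1) is symmetric, every controller of agent 2 has a one-node reply with positive payoff. The outer maximum and minimum are attained, which gives the strict inequalities. ∎

Thus no amount of stationary memory restores the value, even against an opponent with a single node. What can be hoped for is a bound on the gap.

## 4 The Rate at Which the Gap Closes

Fix $m,n\ge2$ and $\gamma\in(0,1)$. Put $\lambda=\ln(1/\gamma)$, $w=\min\{m,n\}$, and
$$d=\begin{cases}m/n&\text{if }m>n\text{ and }\gamma<n^{-1/2},\\ 1&\text{otherwise,}\end{cases}
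\qquad \tau=\frac{\lambda}{\lambda+\frac12\ln d}\in(0,1].$$
The two exponents that matter are
$$\alpha=\frac{\lambda}{\ln n+\tau\ln(wd)},\qquad \beta=\frac{\lambda}{\ln n}. \tag{2}$$
Note that $\alpha<\beta$. Written out,
$$\frac1\alpha=\frac{\ln n}{\lambda}+\begin{cases}\dfrac{\ln m}{\lambda+\frac12\ln(m/n)}&\text{if }m>n\text{ and }\gamma<n^{-1/2},\\[2ex] \dfrac{\ln\min\{m,n\}}{\lambda}&\text{otherwise.}\end{cases}$$
The first term will account for remembered observations and the second for remembered randomness.

From here on, all results hold both for stationary and for clocked controllers. Every controller we construct is stationary, and every impossibility proof allows a clock.

### 4.1 Best Responses

Replying to a known policy is governed by the larger exponent $\beta$. Let $C_0=2/(\gamma(1-\gamma))$.

**Lemma 1.** *In an $(m,n,\gamma)$-game, every policy of either agent has a deterministic $k$-node reply whose payoff is within $C_0k^{-\beta}$ of the best-response payoff.*

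*Proof.* Let $h=\lfloor\log_nk\rfloor$. A pure best response is a function of the observation history alone. It can be followed for $h$ stages with one node per observation history of length less than $h$, plus one absorbing node. This takes at most $n^h\le k$ nodes and loses at most $2\gamma^h/(1-\gamma)\le C_0k^{-\beta}$. ∎

The lemma gives $\overline V_k\ge V-C_0k^{-\beta}$ and $\underline V_k\le G_k+C_0k^{-\beta}$. Therefore
$$\mathrm{gap}_k\;\ge\;V-G_k-2C_0k^{-\beta}. \tag{3}$$

### 4.2 Upper Bound

A mixed strategy can be approximated by a small sample of pure strategies [1, 16]. Sampling from the first stage can be wasteful here, because early errors are barely discounted. We instead follow the policy exactly for $t$ stages, and then sample continuations separately for each AOH.

**Lemma 2.** *Let $\pi_1$ be a policy in an $(m,n,\gamma)$-game, and let $0\le t\le h$ be integers. There is a stationary controller $\hat\pi_1$ with at most $3m^tn^h$ nodes such that, for every policy $\pi_2$,*
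$$J(\pi_1,\pi_2)-J(\hat\pi_1,\pi_2)\le\frac{2\gamma^h}{1-\gamma}+2\sqrt{\ln m}\;m^{-t/2}\sum_{s=t}^{h-1}(\gamma\sqrt n)^s. \tag{4}$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let $m,n\ge2$ and $\gamma\in(0,1)$. There is a constant $C$, depending only on $m$, $n$ and $\gamma$, such that every $(m,n,\gamma)$-game and every $k\ge1$ satisfy*
$$V-G_k\le Ck^{-\alpha}\qquad\text{and}\qquad\mathrm{gap}_k\le 2Ck^{-\alpha},$$
*except that both bounds carry an extra factor $\ln(2k)$ when $m>n$ and $\gamma=n^{-1/2}$.*

*Proof.* Apply Lemma 2 to an optimal policy, with $t$ chosen as follows.

- If $m\le n$, take $t=h$. The sum in (4) is empty, and there are at most $3(mn)^h$ nodes.
- If $m>n$ and $\gamma\sqrt n\ge1$, take $t=\lceil h\ln n/\ln m\rceil$. Then $m^{-t/2}\le n^{-h/2}$. The last term of (4) is $O(\gamma^h)$ when $\gamma\sqrt n>1$, and $O(h\gamma^h)$ when $\gamma\sqrt n=1$. There are at most $3m\,n^{2h}$ nodes.
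- If $m>n$ and $\gamma\sqrt n<1$, take $t=\lceil\tau h\rceil$. The last term of (4) is $O((\gamma/\sqrt d)^t)=O(\gamma^h)$. There are at most $3m\,(nm^\tau)^h$ nodes.

In each case there are at most $3m\gamma^{-h/\alpha}$ nodes. For $k\ge3m$, take the largest $h$ for which this is at most $k$. Then $\gamma^h=O(k^{-\alpha})$ and $h=O(\ln k)$, which bounds $V-G_k$. Smaller $k$ are covered by enlarging $C$.

Since $\underline V_k\ge G_k$, the same bound holds for $V-\underline V_k$. Exchanging the agents bounds $\overline V_k-V$. ∎

### 4.3 A Game That Tests Randomness and Recall

For the lower bound we build a game in which agent 1 receives a stream of symbols and produces another. It does not know which of two tests it faces. In the first, agent 2 checks that the produced symbols are uniformly random. In the second, agent 1 must reproduce a randomly chosen part of both streams.

Both tests must handle arbitrarily long streams with a fixed finite state set. We achieve this at the cost of a constant factor in payoff per symbol. Symbols are long blocks of stages, so this factor barely affects the exponent.

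Agent 2 may have too few observations to see the produced symbols in full. It tests the unseen part with the following matrix, a standard form of the random embedding of Euclidean space into $\ell_1$ [20].

**Lemma 3.** *For every integer $D\ge1$ there is a $100D\times D$ matrix $H$ with entries $\pm1$ such that, for all $t\ge1$ and all $z:\{1,\dots,D\}^t\to\mathbb R$,*
$$\mathbb E_\xi\Big|\sum_xz(x)\prod_{i=1}^tH(\xi_i,x_i)\Big|\;\ge\;(2\sqrt D)^{-t}\,\|z\|_1,$$
*where $\xi_1,\dots,\xi_t$ are independent uniform row indices.*

*Proof.* See Appendix A. ∎

**Alphabets.** Let $\ell$ be a large integer, and put $r=\lceil\ell\log_2(mn)\rceil$ and $D=\lfloor d^\ell\rfloor$. Take sets of sizes
$$|U'|=\lfloor w^\ell/200\rfloor,\quad |U''|=\lfloor(n/w)^\ell\rfloor,\quad |X'|=w^\ell,\quad |X''|=D,\quad |\Xi|=100D.$$
Let $U=U'\times U''$ and $X=X'\times X''$, and index $H$ by $\Xi\times X''$. Since $2\le w$ and $wd\le m$, all large $\ell$ satisfy
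$$|X|\le m^\ell,\qquad |U|+r\le n^\ell,\qquad |U'||\Xi|+2\le m^\ell,\qquad |U''||X'|\le n^\ell, \tag{5}$$
$$|U|\ge n^\ell/800,\qquad |X|\ge(wd)^\ell/2. \tag{6}$$
Fix an injective code $U\times X\to\{0,1\}^r$.

**Rounds.** The game $\mathcal P_\ell$ has $m$ actions and $n$ observations per agent. Round $i\ge0$ consists of stages $\ell i,\dots,\ell(i+1)-1$. In each round an agent *submits* a word of $\ell$ actions and *receives* a word of $\ell$ observations. The received word is chosen at the start of the round and delivered letter by letter.

Action words are decoded by fixed surjections, and observation words are encoded by fixed injections. By (5), we can arrange that:

- agent 1 submits an element of $X$, and receives an element of $U$ or one of $r$ query words;
- agent 2 submits a pair in $U'\times\Xi$ or a sign $\pm1$, and receives a pair in $U''\times X'$.

Where the rules below specify no observation, the agent receives a fixed default letter. Where they specify no reward, the reward is zero.

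Agent 1's word in round $0$ is ignored. In each round $i\ge1$, until the rules below end this phase, it receives $u_i=(u_i',u_i'')\in U$ and submits $x_i\in X$. At the start, chance secretly selects one of two modes, each with probability $1/2$.

**Audit mode.** Chance draws a hidden uniform sign $\kappa$. If $\kappa=1$, set $\tilde x_i=x_i$. If $\kappa=-1$, draw each $\tilde x_i$ independently and uniformly from $X$. Write $\tilde x_i=(\tilde x_i',\tilde x_i'')$.

For $i\ge1$, agent 2 chooses $(u_i',\xi_i)$ by submitting it in round $i-1$, and chance draws $u_i''$ independently and uniformly. Agent 2 receives $(u_i'',\tilde x_i')$ in round $i+1$.

As soon as agent 2 submits a sign $\zeta$ in place of a pair, play moves to an absorbing state. If this happens in round $t+2$ with $t\ge0$, the last stage of that round has reward
$$-\,\zeta\,\kappa\prod_{i=1}^tH(\xi_i,\tilde x_i''). \tag{7}$$

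**Recall mode.** Agent 2's actions are ignored. Chance draws a hidden uniform index $j\in\{1,\dots,r\}$, and draws each $u_i$ independently and uniformly from $U$. After each round $i\ge1$, it ends the input with probability $1/2$. Let $h$ be the last input round. For $i\le h$, let $y_i$ be bit $j$ of the code of $(u_i,x_i)$. For $i>h$, let $y_i=0$.

In round $h+1$, agent 1 receives query word $j$ and its actions are ignored. It then answers at a rate of one bit per *stage*: $y_i'$ is the indicator that it plays a designated action at stage $\ell(h+2)+i-1$. The next lemma specifies the reward. It combines a quadratic score [4] with the encoding of a word as a probability [19].

**Lemma 4.** *Let $\rho=\gamma/4$. Using rewards in $[-1,1]$ and a finite hidden state component that does not affect observations, recall mode can be scored as follows. Conditional on $h$, $j$, and all actions and observations, the expected discounted reward is*
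$$-\tfrac14\,\gamma^{\ell(h+2)}\Big(\sum_{i\ge1}\rho^i(y_i-y_i')\Big)^2. \tag{8}$$

*Proof.* See Appendix A. ∎

The game $\mathcal P_\ell$ is finite. Besides the component from Lemma 4, its state holds the mode and phase, $\kappa$ or $j$, the position within the round, the round number capped at $3$, the symbols and partial words of the last four rounds, and the running product in (7).

### 4.4 Lower Bound

With unlimited memory, agent 1 passes both tests.

**Lemma 5.** *The value of $\mathcal P_\ell$ is $V=0$.*

*Proof.* Let agent 1 draw each $x_i$ independently and uniformly, and answer a query with $y'=y$. Then (8) vanishes. In audit mode, $(\tilde x_i)$ is an independent uniform sequence for either value of $\kappa$. Whatever agent 2 does, the joint law of this sequence and agent 2's AOHs is the same for both values. So (7) has expected discounted value zero, and $V\ge0$.

If agent 2 never submits a sign, the payoff is at most zero by (8). ∎

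A small controller must fail one of the tests.

**Lemma 6.** *Let $1\le t\le h$ and $k\le\frac38|U|^h|X|^t$. Then, in $\mathcal P_\ell$,*
$$G_k\le-\min\Big\{\frac{\gamma^{\ell(h+2)}(\rho^2/2)^h}{144\,r},\ \ \frac{\gamma^{\ell(t+3)}}{4\,(2\sqrt D)^t}\Big\}. \tag{9}$$

*Proof.* See Appendix A. ∎

**Theorem 3.** *For all $m,n\ge2$, $\gamma\in(0,1)$ and $\eta>0$, there is a finite $(m,n,\gamma)$-game in which, for all sufficiently large $k$,*
$$V-G_k\ge k^{-\alpha-\eta}\qquad\text{and}\qquad\mathrm{gap}_k\ge k^{-\alpha-\eta}.$$

*Proof.* Consider $\mathcal P_\ell$, with $\ell$ large enough that (5) and (6) hold and $K=e^{\ell\lambda/\alpha}/1600>1$. Below, $c,c'>0$ depend on $m,n,\gamma,\ell$ but not on $k$.

By (2) and (6), $|U||X|^\tau\ge K$. Given $k$, put
$$h=\Big\lceil\frac{\ln(8k/3)}{\ln K}\Big\rceil,\qquad t=\lceil\tau h\rceil.$$
Then $1\le t\le h$ and $k\le\frac38|U|^h|X|^t$, so Lemma 6 applies.

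We have $D\le d^\ell$, $t\le\tau h+1$ and $(\gamma/\sqrt d)^\tau=\gamma$. Hence the second term in (9) is at least a constant times $(\gamma^\ell/2)^h$. Together with Lemma 5, this gives
$$V-G_k\;\ge\;c\,(\gamma^\ell\rho^2/2)^h\;\ge\;c'k^{-\alpha_\ell},\qquad\text{where}\quad
\alpha_\ell=\frac{\ell\lambda+\ln(2/\rho^2)}{\ell\lambda/\alpha-\ln1600}.$$
Since $\rho$ does not depend on $\ell$, we have $\alpha_\ell\to\alpha$. As $\alpha<\beta$, we may fix $\ell$ with $\alpha_\ell<\min\{\alpha+\eta,\beta\}$. The first claim follows. By (3),
$$\mathrm{gap}_k\ge c'k^{-\alpha_\ell}-2C_0k^{-\beta},$$
which is at least $k^{-\alpha-\eta}$ for all large $k$. ∎

Theorems 2 and 3 show that the supremum of $\mathrm{gap}_k$ over all $(m,n,\gamma)$-games is $k^{-\alpha+o(1)}$. They also show that guaranteeing $V-\varepsilon$ takes $\varepsilon^{-1/\alpha+o(1)}$ nodes in the worst case.

The threshold $\gamma=n^{-1/2}$ can be read off from (4). Each further stage multiplies the sampling error that an opponent can detect by $\sqrt n$, and its worth by $\gamma$. Above the threshold, the most damaging audit is a long one. Below it, the most damaging audit is shorter than the recall test and detects a small bias in symbols that the opponent never sees.

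## 5 Consequences for the Reduction to NOSG

We can now separate the readings of the existence claim in [24].

**Corollary 1.** *Let $m,n\ge2$ and $\gamma\in(0,1)$.*

1. *In the game of Theorem 3, for all large $k$, every pair of $k$-node controllers leaves one agent a $k$-node deviation that gains at least $\frac12k^{-\alpha-\eta}$.*
2. *If controllers of arbitrary finite size are allowed, then $\sup\inf J=\inf\sup J=V$ in every $(m,n,\gamma)$-game.*
3. *If each agent may secretly draw a $k$-node controller from a lottery, then every $(m,n,\gamma)$-game has a value, which lies within $C_0k^{-\beta}$ of $V$.*

*Proof.* For item 1, the gains of the two agents' best deviations sum to at least $\mathrm{gap}_k$. Item 2 follows from Theorem 2 applied to each agent. For item 3, compactness and continuity give a value [9]. Every lottery is equivalent to a policy, so Lemma 1 bounds this value on both sides. ∎

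This locates the difficulty in the reduction. A minimax theorem for the NOSG lets each planner randomize over its actions, which are whole decision rules, and remember the outcome. Such a plan need not be a $k$-node controller, because the outcome is stored outside the nodes.

The price of this hidden memory can be polynomial. For $m=n$ we have $\beta=2\alpha$, so the accuracy that a lottery achieves with $k$ nodes can require nearly $k^2$ nodes from a single controller.

## 6 Related Work

The existence claim that we examine is Corollary 1 of Wiggers et al. [24], who model their extension on the bounded-memory formulation of MacDermed and Isbell [17] for cooperative problems. Delage et al. [6] point out that the NOSG reduction treats past decision rules as public, and recover the finite-horizon theory without that assumption. Escudie et al. [7] give a different reduction that preserves equilibria. Both work with finite horizons and perfect recall.

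Wichardt [23] gives a finite game with imperfect recall and no equilibrium in behavioral strategies. Tewolde et al. [22] study the duality gap of such games and the complexity of deciding whether it vanishes. There, what an agent forgets is fixed by a finite game tree. In Theorems 1 and 3 the agents choose what to remember, and a fixed game retains a gap as their memory grows.

Bose et al. [3] study the complexity of approximating lower and upper values under a given memory bound. Cristau et al. [5] and Main and Randour [18] compare the ways in which finite-memory strategies can randomize, and show that they differ in expressive power. Section 5 quantifies a related difference in terms of discounted payoff.

Memory requirements have also been studied in other models. Ben-Porath [2] considers repeated matrix games with lotteries over automata. Hansen et al. [11] consider stochastic games with observed states and long-run average payoff. For a single agent, Kara and Yüksel [12] bound the loss of finite-window policies under filter stability, and Kutay et al. [14] give limits on finite-memory control of POMDPs. A single agent with enough memory has no need to randomize, so the second term of $1/\alpha$ does not arise there.

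Lemma 2 is a stratified version of the sampling argument of Althöfer [1] and Lipton and Young [16]. Lemma 3 is standard, and is proved only for completeness. We know of no earlier determination of the exponent of the duality gap, or of the size of $\varepsilon$-optimal controllers, for discounted zs-POSGs.

## 7 Conclusions and Future Work

A discounted zs-POSG need not have a value under any bound on the size of stationary controllers. For $m,n\ge2$, the worst-case gap at size $k$ is $k^{-\alpha+o(1)}$, with $\alpha$ given by (2). Individual finite games approach this exponent arbitrarily closely, and a clock does not change it.

Several questions remain. The number of states in Theorem 3 grows as $\eta\to0$, and we do not know the exponent for a fixed number of states, or whether one finite game attains $\alpha$ exactly. We have not determined whether the logarithm at $\gamma=n^{-1/2}$ is necessary. Our rate results also leave out $n=1$, and they use common bounds $m$ and $n$ for both agents. Separate bounds may allow faster rates.

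## A Appendix

**Proof of Lemma 2.** For an AOH $\theta$ of agent 1 of length $t$, let $\omega(\theta)$ be the product of the probabilities that $\pi_1$ gives to the actions along $\theta$. For each fixed observation sequence these products sum to one, so $\sum_\theta\omega(\theta)\le n^t$. Put $N_\theta=\lceil m^t\omega(\theta)\rceil$. There are at most $(mn)^t$ such AOHs, so
$$\sum_\theta N_\theta\le2(mn)^t.$$

For each $\theta$, draw $N_\theta$ pure continuations, all independently. A continuation is drawn by independently sampling an action from $\pi_1$ at $\theta$ and at each of its extensions.

The controller stores the AOH and follows $\pi_1$ during stages $0,\dots,t-1$. On reaching $\theta$, it selects one of the $N_\theta$ continuations uniformly. (If $t=0$, the initial distribution makes this choice.) It follows that continuation through stage $h-1$, and then enters an absorbing node.

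The first part and the absorbing node together use at most $(mn)^t$ nodes. Each continuation needs only the observations made since stage $t$, and so uses at most $n^{h-t}$ nodes. The total is at most $3m^tn^h$.

Stages before $t$ contribute no error, and stages from $h$ onward contribute at most $2\gamma^h/(1-\gamma)$. Now fix a stage $s$ with $t\le s<h$, and a pure policy $\pi_2$. Let $p(\theta)$ be the probability of $\theta$ under $(\pi_1,\pi_2)$. It is the product of $\omega(\theta)$ and conditional observation probabilities, so $p(\theta)\le\omega(\theta)$. The controller's expected reward at stage $s$ is
$$\sum_{\theta:\,p(\theta)>0}\ \sum_{v=1}^{N_\theta}\frac{p(\theta)}{N_\theta}\,W_{\theta,v}, \tag{A.1}$$
where $W_{\theta,v}\in[-1,1]$ is the expected reward at stage $s$ given $\theta$ and continuation $v$.

As functions of the sample, the $W_{\theta,v}$ are independent. The mean of (A.1) is the expected reward of $\pi_1$ at stage $s$. The weights in (A.1) sum to one and are each at most $m^{-t}$, so their squares sum to at most $m^{-t}$. By Hoeffding's lemma, the shortfall $\Delta_s(\pi_2)$ of (A.1) below its mean is sub-Gaussian with variance proxy $m^{-t}$.

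This shortfall depends on $\pi_2$ only through its actions at observation histories of length at most $s$. There are at most $2n^s$ such histories, and hence at most $m^{2n^s}$ cases. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\max_{\pi_2}\Delta_s(\pi_2)\le\sqrt{2m^{-t}\cdot2n^s\ln m}=2\sqrt{\ln m}\;m^{-t/2}n^{s/2}.$$
Choose a sample for which $\sum_{s=t}^{h-1}\gamma^s\max_{\pi_2}\Delta_s(\pi_2)$ is at most its expectation. Then (4) holds for all pure $\pi_2$, and by averaging for all $\pi_2$. ∎

**Proof of Lemma 3.** Let $N=100D$, and draw rows $H_1,\dots,H_N$ independently and uniformly from $\{\pm1\}^D$. For $\|z\|_2=1$, Khintchine's inequality with its optimal constant [21] gives $\mathbb E|\langle H_1,z\rangle|\ge1/\sqrt2$.

Let $\epsilon_1,\dots,\epsilon_N$ be further independent uniform signs. Symmetrization, followed by the contraction principle for the 1-Lipschitz map $|\cdot|$ [15], gives
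$$\begin{aligned}
\mathbb E\sup_{\|z\|_2=1}\Big(\mathbb E|\langle H_1,z\rangle|-\frac1N\sum_\xi|\langle H_\xi,z\rangle|\Big)
&\le\frac2N\,\mathbb E\sup_{\|z\|_2=1}\sum_\xi\epsilon_\xi|\langle H_\xi,z\rangle|\\
&\le\frac2N\,\mathbb E\Big\|\sum_\xi\epsilon_\xi H_\xi\Big\|_2\le2\sqrt{\frac DN}=\frac15.
\end{aligned}$$
Since $1/\sqrt2-1/5>1/2$, some matrix $H$ satisfies
$$\mathbb E_\xi|\langle H_\xi,z\rangle|\ge\tfrac12\|z\|_2\ge(2\sqrt D)^{-1}\|z\|_1\qquad\text{for all }z\in\mathbb R^D.$$
This is the case $t=1$. For general $t$, define
$$B_s=\sum_{x_{s+1},\dots,x_t}\mathbb E_{\xi_1,\dots,\xi_s}\Big|\sum_{x_1,\dots,x_s}z(x)\prod_{i\le s}H(\xi_i,x_i)\Big|.$$
Applying the case $t=1$ in coordinate $s$, with the other variables fixed, gives $B_s\ge(2\sqrt D)^{-1}B_{s-1}$. As $B_0=\|z\|_1$, the claim follows. ∎

**Proof of Lemma 4.** Write $t_0=\ell(h+2)$, $\varphi=\sum_i\rho^iy_i$ and $\varphi'=\sum_i\rho^iy_i'$. The state carries two hidden *probes*. Each is independently declared *early* or *late* with probability $1/2$. A probe starts unsettled and may later settle on a value in $\{-1,0,1\}$. The probes never affect observations, so conditioning on all actions and observations leaves the following transition probabilities unchanged.

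At the end of input round $i$, each unsettled early probe independently:

- settles on $y_i$ with probability $\rho$,
- remains unsettled with probability $\rho$,
- settles on $0$ otherwise.

If it is still unsettled when the input ends, it settles on $0$. The values of early probes are therefore independent, with mean $\varphi$.

Late probes move during the answer. Suppose the set $B$ of unsettled late probes is nonempty when $y_i'$ is played. Each subset $B'\subseteq B$ is selected with probability $\rho^{|B|}/\gamma$. The probes in $B'$ then settle on $-y_i'$, and the others remain unsettled. These probabilities sum to $(2\rho)^{|B|}/\gamma\le1/2$. With the remaining probability, scoring is cancelled and no reward is paid.

At the first stage from $t_0$ onward that begins with both probes settled, the reward is minus the product of their values. No other reward is paid. There are three cases.

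- With no late probe, the reward is paid at stage $t_0$. Its discounted mean is $-\gamma^{t_0}\varphi^2$.
- With one late probe, that probe settles on answer bit $i$ with probability $(\rho/\gamma)^i$, and the reward is then paid at stage $t_0+i$. The discounted mean is $\gamma^{t_0}\varphi\varphi'$.
- With two late probes, they settle on bits $i_1$ and $i_2$ with probability $\rho^{i_1+i_2}/\gamma^{\max\{i_1,i_2\}}$, and the reward is then paid at stage $t_0+\max\{i_1,i_2\}$. The discounted mean is $-\gamma^{t_0}\varphi'^2$.

The cases have probabilities $\frac14,\frac12,\frac14$. Their average is $-\frac14\gamma^{t_0}(\varphi-\varphi')^2$, which is (8). ∎

**Proof of Lemma 6.** Fix a clocked $k$-node controller of agent 1. Condition on recall mode with exactly $h$ input rounds, an event of probability $2^{-h-1}$. Say that the answer *fails* if $(y_1',\dots,y_h')\ne(y_1,\dots,y_h)$, and let $f$ be the conditional probability of failure. This probability does not depend on agent 2's policy.

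*Case 1: $f\ge1/(8r)$.* Suppose the answer fails, and let $i\le h$ be the first wrong position. Since $\rho\le1/4$,
$$\Big|\sum_{s\ge1}\rho^s(y_s-y_s')\Big|\ge\rho^i-\sum_{s>i}\rho^s\ge\tfrac23\rho^h.$$
So (8) is at most $-\gamma^{\ell(h+2)}\rho^{2h}/9$ on failure, and it is never positive for any input length. If agent 2 never submits a sign, then
$$J\le-2^{-h-1}\cdot\frac1{8r}\cdot\frac{\gamma^{\ell(h+2)}\rho^{2h}}9,$$
which gives the first term of (9).

*Case 2: $f<1/(8r)$.* We first show that the symbols are far from uniform. Let $q$ be the node at the start of round $h+1$. Under our conditioning, $(u_{1:h},x_{1:h},q)$ has the law obtained by feeding the controller the default word followed by independent uniform symbols $u_1,\dots,u_h$. The index $j$ is independent of this triple.

For each possible index $j$, let $y^{(j)}\in\{0,1\}^h$ list bit $j$ of the codes of $(u_1,x_1),\dots,(u_h,x_h)$. Let $g_j(q)$ be a most probable value of $y^{(j)}$ given $q$.

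All later observations of agent 1 are determined by $j$. So, given $q$ and $j$, the answer is independent of $(u_{1:h},x_{1:h})$, and it is correct with no greater probability than the guess $g_j(q)$. It follows that
$$\sum_{j=1}^r\Pr\big(g_j(q)\ne y^{(j)}\big)\le rf<\tfrac18.$$

The strings $y^{(1)},\dots,y^{(r)}$ determine $(u_{1:h},x_{1:h})$, and $q$ takes at most $k$ values. Hence $(u_{1:h},x_{1:t})$ lies in a fixed set of at most $k$ points with probability at least $7/8$. Under the uniform law on $U^h\times X^t$, that set has probability at most $3/8$. The two laws are therefore at $\ell_1$-distance at least $1$.

Under both laws, $u_{t+1:h}$ is uniform and independent of $(u_{1:t},x_{1:t})$, so dropping it preserves the distance. Let $\mu$ be the law of $(u_{1:t},x_{1:t})$, and let $\nu$ be uniform on $U^t\times X^t$. We have shown
$$\|\mu-\nu\|_1\ge1. \tag{A.2}$$

We now drop the conditioning and construct agent 2's reply. For sequences $u,x',\xi$ of length $t$, define
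$$F(u,x',\xi)=\sum_{x''\in(X'')^t}(\mu-\nu)(u,x',x'')\prod_{i=1}^tH(\xi_i,x_i'').$$
Agent 2 submits independent uniform pairs in rounds $0,\dots,t+1$. By the end of round $t+1$ it knows $u_{1:t}$, $\tilde x'_{1:t}$ and $\xi_{1:t}$. In round $t+2$ it submits the sign of $F(u_{1:t},\tilde x'_{1:t},\xi_{1:t})$, breaking ties arbitrarily.

Under this policy, the symbols that agent 1 receives in audit mode are independent and uniform. Thus $(u_{1:t},\tilde x_{1:t})$ has law $\mu$ when $\kappa=1$ and law $\nu$ when $\kappa=-1$. In both cases it is independent of $\xi_{1:t}$. Conditional on audit mode, the mean of (7) is therefore
$$-\tfrac12\sum_{u,x'}\mathbb E_\xi|F(u,x',\xi)|\;\le\;-\tfrac12(2\sqrt D)^{-t}\|\mu-\nu\|_1\;\le\;-\tfrac12(2\sqrt D)^{-t}.$$
Here we applied Lemma 3 for each $(u,x')$, and then (A.2).

Audit mode has probability $1/2$, its reward is paid before stage $\ell(t+3)$, and recall mode contributes at most zero. Hence
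$$J\le-\tfrac14\,\gamma^{\ell(t+3)}(2\sqrt D)^{-t},$$
which gives the second term of (9). ∎
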